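\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{GradientDICE: An Elementary Proof of Almost Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a short, self-contained proof that GradientDICE \citep{zhang2020} converges almost surely under linear function approximation.
The original proof locates the eigenvalues of the mean update matrix and then appeals to the ODE method.
The standard shortcut keeps the eigenvalue analysis and replaces the ODE method with the Lyapunov equation and a supermartingale convergence theorem.
The proof given here uses none of these tools.
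It consists of an explicit norm, a telescoping sum, and the triangle inequality.
It covers the theorem under its original assumptions, and it also shows that tabular GradientDICE needs no ridge regularization, even under the average reward criterion.
\end{abstract}

\section{Introduction}
Off-policy evaluation asks how well a target policy performs when the only available data come from other policies.
One approach reweights the data by the ratio between the state-action distribution of the target policy and the sampling distribution \citep{liu2018}.
DualDICE \citep{nachum2019} learns this ratio without knowing the behavior policies, and GenDICE \citep{gendice} extends the idea to average rewards.
\citet{zhang2020} observe that the nonlinear parameterization in GenDICE destroys its convex-concave structure, and they introduce GradientDICE as a remedy.
Their main result, Theorem~2 of their paper, states that GradientDICE with linear features converges almost surely.

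That result concerns a single linear recursion, yet the known ways to prove it are indirect.
They first show that the mean update matrix $G$ is Hurwitz, i.e., that all its eigenvalues have negative real parts.
General theorems then turn this spectral fact into a statement about sample paths.

In this paper, we prove the result directly.
We measure the error $e_t$ in the norm whose square is $e_t^\top e_t + (Ge_t)^\top (Ge_t)$.
In this norm, the mean update points strictly inward.
Telescoping the expected squared error then shows that $\sum_t \alpha_t \|e_t\|^2$ is finite, where $\alpha_t$ is the learning rate.
Up to a constant, this same series bounds the total length of the steps taken from outside any fixed ball around the solution, which forces convergence.
The norm and the last step both have precedents in other settings, which we credit in Section~\ref{sec:related}.
Our contribution is to combine them into a complete proof that requires neither spectral theory nor any convergence theorem for stochastic processes.

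\section{Background}
We follow the setting and notation of \citet{zhang2020}.
An MDP has finite state and action spaces, a transition kernel $p$, and a discount factor $\gamma \in [0,1]$.
The target policy $\pi$ induces an initial state-action distribution $\mu_0$ and a transition matrix $P_\pi((s,a),(s',a')) \doteq p(s'|s,a)\pi(a'|s')$.
The sampling distribution $d_\mu$ is positive on every state-action pair, and $D \doteq \mathrm{diag}(d_\mu)$.
The rows of the feature matrix $X$ are $x(s,a)^\top$, where $x(s,a) \in \R^K$.

At step $t$, independently of earlier steps, one draws $(s_{0,t},a_{0,t}) \sim \mu_0$, $(s_t,a_t) \sim d_\mu$, $s_t' \sim p(\cdot|s_t,a_t)$, and $a_t' \sim \pi(\cdot|s_t')$.
Let $x_{0,t}$, $x_t$, $x_t'$ be the features of these three pairs.
GradientDICE estimates the density ratio by $Xw_t$, with the help of auxiliary variables $\kappa_t \in \R^K$ and $\eta_t \in \R$.
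Stack them into the column vector $d_t \doteq (\kappa_t,w_t,\eta_t)$.
From an arbitrary fixed starting point, the algorithm performs
\begin{equation}
\label{eq:update}
d_{t+1} = d_t + \alpha_t \Delta_t, \qquad \Delta_t \doteq G_{t+1}d_t + g_{t+1},
\end{equation}
where\footnote{\citet{zhang2020} print the upper left block as $-x_t^\top x_t$. Their update for $\kappa_t$ and their mean matrix show that $-x_tx_t^\top$ is intended.}
\[
G_{t+1} \doteq
\begin{bmatrix}
-x_tx_t^\top & -(x_t-\gamma x_t')x_t^\top & 0\\
x_t(x_t-\gamma x_t')^\top & -\xi I & -\lambda x_t\\
0 & \lambda x_t^\top & -\lambda
\end{bmatrix},
\qquad
g_{t+1} \doteq
\begin{bmatrix}
(1-\gamma)x_{0,t}\\ 0\\ -\lambda
\end{bmatrix}.
\]
Here $\lambda > 0$ is a penalty coefficient and $\xi \geq 0$ is a ridge coefficient.
The learning rates are deterministic, with $\alpha_t \geq 0$, $\sum_t \alpha_t = \infty$, and $\sum_t \alpha_t^2 < \infty$.
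With $A \doteq X^\top(I-\gamma P_\pi^\top)DX$, $C \doteq X^\top DX$, and $b \doteq X^\top d_\mu$, the means of $G_{t+1}$ and $g_{t+1}$ are
\begin{equation}
\label{eq:G}
G \doteq
\begin{bmatrix}
-C & -A & 0\\
A^\top & -\xi I & -\lambda b\\
0 & \lambda b^\top & -\lambda
\end{bmatrix},
\qquad
g \doteq
\begin{bmatrix}
(1-\gamma)X^\top\mu_0\\ 0\\ -\lambda
\end{bmatrix}.
\end{equation}

\section{Costs of the Existing Proofs}

\subsection{Use of Eigenvalues and the ODE Method}
\citet{zhang2020} show that $G$ is Hurwitz in two stages, following the analysis of Gradient TD \citep{sutton2009}.
A computation with complex eigenvectors handles the nonzero eigenvalues, and a block determinant computation excludes zero.
For the rest they refer to \citet{maei2011}, whose argument rests on the theorem of \citet{borkar2000}.
Most of the work lies inside that theorem.
It proves that the iterates are bounded by comparing rescaled iterates with a limiting ODE, and it obtains convergence from a second comparison with an ODE.

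\subsection{Use of the Lyapunov Equation and Supermartingales}
Martingale methods can replace the ODE method \citep{gladyshev1965,vidyasagar2022}, given a Lyapunov function with strictly negative drift.
The squared Euclidean norm does not qualify when $\xi = 0$, because $u^\top Gu = 0$ for every $u = (0,w,0)$.
The shortest route we know of in the literature therefore has four stages:
show that $G$ is Hurwitz;
use Lyapunov's theorem to obtain a positive definite $M$ with $G^\top M + MG = -I$;
derive a drift inequality for the quadratic form of $M$;
and apply the theorem of \citet{robbins1971}, which in turn rests on martingale convergence.
\citet{chen2026}, for example, go through these stages for a variant of Gradient TD.

Of these four stages, \emph{only the drift inequality is needed, and only in expectation}.

\section{A Direct Proof}

\subsection{Convergence Analysis}
The following are the three assumptions of \citet{zhang2020}.
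\begin{assumption}
\label{a:rank}
$X$ has full column rank.
\end{assumption}
\begin{assumption}
\label{a:ridge}
If $\xi = 0$, then $A$ is invertible.
\end{assumption}
\begin{assumption}
\label{a:moments}
The second moments of $x_{0,t}$, $x_t$, $x_t'$ are bounded uniformly in $t$.
\end{assumption}
\begin{remark}
Since $d_\mu$ is positive, $C$ is positive definite under Assumption~\ref{a:rank}.
Since the MDP is finite, $(G_{t+1},g_{t+1})$ ranges over a fixed finite set.
In particular, Assumption~\ref{a:moments} holds automatically, and all expectations below are finite.
\end{remark}

\begin{theorem}[Theorem 2 of \citealp{zhang2020}]
\label{thm:main}
Under Assumptions~\ref{a:rank}--\ref{a:moments}, $G$ is invertible and $d_t \to -G^{-1}g$ almost surely.
\end{theorem}

\begin{proof}
We work throughout with the inner product and norm
\[
\langle u,v\rangle \doteq u^\top v + (Gu)^\top(Gv), \qquad \|u\|^2 \doteq \langle u,u\rangle .
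\]

\textbf{Step 1: The mean update points inward.}
Let $u = (\kappa,w,\eta)$.
The off-diagonal blocks of \eqref{eq:G} cancel in $u^\top Gu$, so
\[
q(u) \doteq -u^\top Gu = \kappa^\top C\kappa + \xi w^\top w + \lambda\eta^2 \geq 0,
\qquad
\langle u,Gu\rangle = -q(u) - q(Gu).
\]
If $q(u) = 0$, then $\kappa$, $\xi w$, and $\eta$ vanish, and $Gu = (-Aw,\,0,\,\lambda b^\top w)$.
If also $q(Gu) = 0$, then $Aw = 0$, and Assumption~\ref{a:ridge} gives $w = 0$.
Thus $\langle u,Gu\rangle < 0$ for all $u \neq 0$.
Hence $G$ is invertible, and by compactness of the unit sphere there is $c > 0$ with
\begin{equation}
\label{eq:inward}
\langle u,Gu\rangle \leq -c\|u\|^2 \quad \text{for all } u.
\end{equation}

\textbf{Step 2: The weighted squared errors are summable.}
Let $e_t \doteq d_t + G^{-1}g$ and $m_t \doteq \E\|e_t\|^2$.
Then $e_{t+1} = e_t + \alpha_t\Delta_t$ and $\E[\Delta_t \mid e_t] = Ge_t$.
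As $\Delta_t$ is one of finitely many fixed affine functions of $e_t$, there is a constant $L$ with
\begin{equation}
\label{eq:growth}
\|\Delta_t\| \leq L\max\{1,\|e_t\|\}.
\end{equation}
Expanding $\|e_t + \alpha_t\Delta_t\|^2$ and using \eqref{eq:inward} and \eqref{eq:growth} gives
\[
m_{t+1} \leq m_t - 2c\alpha_t m_t + L^2\alpha_t^2(1+m_t).
\]
For all large $t$ we have $L^2\alpha_t \leq c$, and so $c\alpha_t m_t \leq m_t - m_{t+1} + L^2\alpha_t^2$.
Telescoping yields $\sum_t \alpha_t m_t < \infty$.
A nonnegative series with finite expectation is almost surely finite, so
\begin{equation}
\label{eq:sum}
\sum_t \alpha_t\|e_t\|^2 < \infty \quad \text{almost surely}.
\end{equation}

\textbf{Step 3: Late excursions are short.}
Fix a sample path satisfying \eqref{eq:sum}, and let $\epsilon \in (0,1)$.
Since $\sum_t \alpha_t = \infty$, we have $\|e_t\| \leq \epsilon$ infinitely often.
For large $n$, let $k$ be the last such time before $n$, so that $k \to \infty$ as $n \to \infty$.
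By \eqref{eq:growth}, $\|\Delta_k\| \leq L$.
For $k < t < n$ we have $\|e_t\| > \epsilon$, so \eqref{eq:growth} gives $\|\Delta_t\| \leq L\|e_t\|^2/\epsilon^2$.
Therefore
\begin{equation}
\label{eq:exit}
\|e_n\| \;\leq\; \epsilon + \sum_{t=k}^{n-1}\alpha_t\|\Delta_t\|
\;\leq\; \epsilon + L\alpha_k + \frac{L}{\epsilon^2}\sum_{t>k}\alpha_t\|e_t\|^2 .
\end{equation}
The right side tends to $\epsilon$ as $n \to \infty$.
As $\epsilon$ was arbitrary, $e_n \to 0$.
\end{proof}

\begin{remark}
The proof needs no separate argument that the iterates are bounded, because the bound on $\|\Delta_t\|$ in Step~3 holds however large $e_t$ is.
It also does not use the requirement of \citet{zhang2020} that the learning rates be nonincreasing.
Appendix~\ref{app} shows that the same three steps handle unbounded updates with bounded second moments.
\end{remark}

Step~1 did not use the last block of $Gu$.
Using it extends the theorem to every case in which $-G^{-1}g$ is defined.

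\begin{proposition}
\label{prop:sharp}
Under Assumption~\ref{a:rank}, $G$ is invertible if and only if $w = 0$ is the only solution of
\begin{equation}
\label{eq:kernel}
\xi w = 0, \qquad Aw = 0, \qquad b^\top w = 0.
\end{equation}
In that case, $d_t \to -G^{-1}g$ almost surely.
\end{proposition}
\begin{proof}
A nonzero solution $w$ gives a nonzero vector $(0,w,0)$ in the kernel of $G$.
Conversely, suppose there is no nonzero solution.
In Step~1, $q(u) = q(Gu) = 0$ implies all three equations in \eqref{eq:kernel}, so again $w = 0$.
This was the only use of Assumption~\ref{a:ridge}.
\end{proof}

\subsection{Consistency Analysis}
For completeness, we also prove the other theorem of \citet{zhang2020}, which identifies the minimizer of their objective.
The argument is the classical one for uniqueness of stationary distributions, and it replaces their appeal to the Perron-Frobenius theorem.

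For $\gamma < 1$, let $d_\gamma \doteq (1-\gamma)\sum_{t \geq 0}(\gamma P_\pi^\top)^t\mu_0$.
For $\gamma = 1$, assume as they do that the chain induced by $\pi$ is ergodic, and let $d_\gamma$ be its stationary state-action distribution.
In both cases $d_\gamma$ is a probability vector with $d_\gamma = (1-\gamma)\mu_0 + \gamma P_\pi^\top d_\gamma$.
The density ratio is $\tau_* \doteq D^{-1}d_\gamma$, and the objective is
\[
\mathcal{L}(\tau) \doteq \tfrac12\,\delta^\top D^{-1}\delta + \tfrac{\lambda}{2}(d_\mu^\top\tau - 1)^2,
\qquad
\delta \doteq (1-\gamma)\mu_0 + \gamma P_\pi^\top D\tau - D\tau .
\]

\begin{theorem}[Theorem 1 of \citealp{zhang2020}]
\label{thm:consistency}
The unique minimizer of $\mathcal{L}$ is $\tau_*$.
\end{theorem}
\begin{proof}
We have $\mathcal{L} \geq 0 = \mathcal{L}(\tau_*)$.
If $\mathcal{L}(\tau) = 0$, then $v \doteq D(\tau - \tau_*)$ satisfies
\begin{equation}
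\label{eq:v}
v = \gamma P_\pi^\top v, \qquad \textstyle\sum_i v_i = 0.
\end{equation}
We show that \eqref{eq:v} forces $v = 0$.
Otherwise, $B \doteq \{i : v_i > 0\}$ and $B' \doteq \{i : v_i < 0\}$ are both nonempty.
Writing $P_\pi(i,B) \doteq \sum_{j \in B}P_\pi(i,j)$, we have
\[
\sum_{j \in B} v_j = \sum_i v_i\,\gamma P_\pi(i,B) \leq \sum_{i \in B} v_i\,\gamma P_\pi(i,B).
\]
So $\gamma P_\pi(i,B) = 1$ for all $i \in B$, i.e., $\gamma = 1$ and the chain cannot leave $B$.
The same argument for $-v$ shows that it cannot leave the disjoint set $B'$, which contradicts ergodicity.
\end{proof}

\begin{proposition}
\label{prop:tabular}
If $X = I$ and $\xi = 0$, then $w_t \to \tau_*$ almost surely for every $\gamma \in [0,1]$.
\end{proposition}
\begin{proof}
If $w$ solves \eqref{eq:kernel}, then $Dw$ solves \eqref{eq:v}, so $w = 0$.
By Proposition~\ref{prop:sharp}, $d_t$ converges almost surely to the unique solution of $Gd + g = 0$.
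That solution is $(0,\tau_*,0)$, because $A\tau_* = (1-\gamma)\mu_0$ and $b^\top\tau_* = 1$.
\end{proof}

\begin{remark}
When $X = I$ and $\gamma = 1$, the matrix $A$ is singular, so Assumption~\ref{a:ridge} demands a ridge term, which biases the limit.
Proposition~\ref{prop:tabular} shows that this term can be dropped in the tabular case.
\end{remark}

\section{Related Work}
\label{sec:related}
The Lyapunov function in Step~1 is known in deterministic, continuous-time settings.
\citet[Theorem~5.1]{cherukuri2016} obtain a strict Lyapunov function for saddle-point dynamics by adding the squared distance from the saddle points to the squared length of the vector field, the latter being Krasovskii's classical choice.
\citet[Eqs.~(6)--(8)]{achleitner2025} give the general construction for hypocoercive linear equations.
In their terminology, Step~1 verifies that $-G$ has hypocoercivity index at most one.
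For Gradient TD, \citet{lee2021} also avoid eigenvalue computations, but do so by citing an exponential stability theorem for primal-dual dynamics, after which they apply the theorem of \citet{borkar2000}.

Step~2 is the usual second moment computation of stochastic approximation.
Step~3 adapts an excursion argument from the analysis of gradient methods \citep{alber1998,bertsekas2000}.
The closest version we know is that of \citet[Lemmas~A.5 and~A.6]{mairal2013}, who derives almost sure convergence from a weighted sum of expectations when the increments are bounded by a constant times the learning rate.
\citet{orabona2020} gives a related lemma for stochastic gradient descent in which, as here, the increments may grow with the sequence itself.
None of these results is invoked in our proofs.

\section{Conclusion}
In this paper, we proved the convergence theorem for GradientDICE from first principles.
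An explicit norm takes the place of the eigenvalue analysis and the Lyapunov equation, and the single inequality \eqref{eq:exit} takes the place of the ODE method and of supermartingale convergence.
The same proof applies whenever the mean update matrix is invertible, which includes the unregularized tabular algorithm for average rewards.

\appendix
\section{Unbounded Updates}
\label{app}
Theorem~\ref{thm:main} does not depend on this appendix.
We include it to show that the method does not rely on the finiteness of the MDP.

\begin{proposition}
Let the pairs $(G_{t+1},g_{t+1})$ in \eqref{eq:update} be independent, with common mean $(G,g)$ and with entries whose second moments are uniformly bounded.
Suppose that $G$ has the block form in \eqref{eq:G} with $C$ positive definite, and that Assumption~\ref{a:ridge} holds.
Then $d_t \to -G^{-1}g$ almost surely.
\end{proposition}
\begin{proof}
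Step~1 is unchanged.
In place of \eqref{eq:growth}, there is a constant $L$ with
\[
\E\big[\|\Delta_t\|^2 \mid e_t\big] \leq L^2\max\{1,\|e_t\|\}^2 .
\]
Each $m_t$ is then finite by induction, and Step~2 again gives $\sum_t \alpha_t m_t < \infty$ and \eqref{eq:sum}.
Fix $\epsilon \in (0,1)$.
By Jensen's inequality, $\E[\|\Delta_t\| \mid e_t] \leq L\|e_t\|^2/\epsilon^2$ on the event $\{\|e_t\| > \epsilon\}$.
Hence
\begin{align*}
\E\sum_t \alpha_t\|\Delta_t\|\,\mathbf{1}\{\|e_t\| > \epsilon\} &\leq \frac{L}{\epsilon^2}\sum_t \alpha_t m_t < \infty, \\
\E\sum_t \alpha_t^2\|\Delta_t\|^2 &\leq L^2\sum_t \alpha_t^2(1+m_t) < \infty,
\end{align*}
so both random series converge almost surely.
Define $k$ as in Step~3, and consider the first inequality in \eqref{eq:exit}.
The terms with $t > k$ sum to at most a tail of the first series, and the term with $t = k$ tends to zero by the second.
Thus $\limsup_n \|e_n\| \leq \epsilon$ almost surely.
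Taking $\epsilon = 1/2, 1/3, \dots$ completes the proof.
\end{proof}

\end{document}
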